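# The Best Use of Local Estimates and Information Matrices in Generalized Linear Models with a Diverging Number of Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregated estimating equation (AEE) estimator combines the maximum likelihood estimators (MLEs) and Fisher information matrices reported by $K$ clients. It is efficient when $K=o(\sqrt n)$, where $n$ is the total sample size. We determine what any rule can extract from these same reports when $K$ is larger, for canonical generalized linear models with $p$ covariates and client-specific designs. For $n^{1/2}\ll K\ll n^{3/4}$, the minimax variance is exactly $(p+4)/2$ times that of the pooled MLE, and a closed-form skewness correction attains it. For $K\gg n^{3/4}$ and $p\ge2$, no rule is uniformly $\sqrt n$-consistent. The minimax error is then $(K/n)^{2+o(1)}$ when $K$ is polynomial in the local sample size, and the same correction attains it.

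## 1 Introduction

When a regression is fitted at many sites, each site usually releases an estimate and its estimated covariance matrix. The AEE estimator of Lin and Xi (2011), called inverse-variance weighting in meta-analysis, is built from these reports. For a fixed number of sites it is asymptotically as good as pooling the data (Lin and Zeng, 2010). Zhou et al. (2020) proved its efficiency in generalized linear models (GLMs) when $K=o(\sqrt n/p)$. To allow more clients they added a second round of communication, following Huang and Huo (2019).

This leaves a question: **does the restriction on $K$ come from the AEE formula, or from the reports themselves?** The distinction matters whenever the reports have already been issued and the clients cannot be asked for more.

The methods we know for passing $\sqrt n$ clients with heterogeneous designs change the protocol. Gu and Chen (2023) reach $K=o(n^{2/3})$ by sample splitting and bias correction at the clients; see Zhang et al. (2013) for identically distributed data. Montagnani et al. (2026) transmit third derivatives. Guerre and Wang (2026) study the bias caused by estimated weights, for particular aggregation rules. The closest lower bound is that of Liu and Ihler (2014), which covers all functions of the local MLEs. There $K$ is fixed, the clients share a known model, and the loss is of second order. We know of no first-order bound over all rules based on the AEE reports.

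For fixed $p$, the answer is as follows.

| Number of clients | Best guarantee from the reports | Attained by |
|---|---|---|
| $K\ll n^{1/2}$ (known) | pooled variance | AEE |
| $n^{1/2}\ll K\ll n^{3/4}$ | $(p+4)/2$ times the pooled variance | Algorithm 1 |
| $K\gg n^{3/4}$, $p\ge2$ | slower than $n^{-1/2}$; error $(K/n)^{2+o(1)}$ | Algorithm 1 |

There are three contributions. First, the server can remove the leading bias of the AEE estimator by using the skewness of the local estimates. Second, the resulting variance factor $(p+4)/2$ cannot be improved by any rule. Third, the next bias term cannot be removed at all. The lower bounds hold for logistic and Poisson regression, with reports given to infinite precision.

The designs are incidental parameters in the sense of Neyman and Scott (1948), and we treat them by the mixture method of Kiefer and Wolfowitz (1956). We also borrow the spreading of priors from the Hunt–Stein argument, moment matching from Lepski et al. (1999), and smoothing by integration by parts, as in Bally and Caramellino (2016).

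Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 Notations

Client $k$ holds $m=n/K$ observations, with $m\to\infty$. The covariates $z_{ki}\in\mathbb R^p$ are deterministic and unknown to the server. The responses are independent, and $y_{ki}$ has density $\exp\{y\,z_{ki}^{\mathsf T}\beta-b(z_{ki}^{\mathsf T}\beta)\}$ with respect to a fixed measure. Put
$$F_k(\beta)=\frac1m\sum_{i=1}^m b''(z_{ki}^{\mathsf T}\beta)z_{ki}z_{ki}^{\mathsf T},\qquad \bar F=\frac1K\sum_{k=1}^KF_k(\beta).$$

The *report* of client $k$ is $(\hat\beta_k,\hat F_k)$, where $\hat\beta_k$ is its MLE and $\hat F_k=F_k(\hat\beta_k)$. If the MLE does not exist, the report is a failure symbol. A *rule* is any measurable, possibly randomized, function of the $K$ reports.

For a symmetric tensor $T$, we write $T[u]$ for one contraction with $u$ and $T[u^j]$ for $j$ contractions. The $N(0,F^{-1})$ density is $\phi_F$, and $|F|$ is the determinant. The dimension $p$ is fixed except in Corollary 1.

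## 3 Optimal aggregation of local reports

**Assumption 1.** The function $b$ is finite on $\mathbb R$ and is not a polynomial.

**Assumption 2.** The parameter lies in a fixed open ball $\mathcal B$. For a constant $M$ and all $k,i$,
$$\|z_{ki}\|\le M,\qquad \lambda_{\min}\Big(m^{-1}\sum_i z_{ki}z_{ki}^{\mathsf T}\Big)\ge 1/M.$$

Assumption 1 excludes the Gaussian linear model, where the AEE estimator equals the pooled MLE. The design condition in Assumption 2 is that of Zhou et al. (2020), specialized to fixed $p$.

### 3.1 Skewness-corrected estimator

> **Algorithm 1**
>
> 1. Compute the AEE estimator $\bar\beta^F=(\sum_k\hat F_k)^{-1}\sum_k\hat F_k\hat\beta_k$.
> 2. Set $d_k=\hat\beta_k-\bar\beta^F$ and $Q_k=m\,d_k^{\mathsf T}\hat F_kd_k$.
> 3. Return
> $$\tilde\beta=\bar\beta^F-\frac12\Big(\sum_k\hat F_k\Big)^{-1}\sum_kQ_k\hat F_kd_k .$$

The correction is a weighted version of the skewness vector of Móri et al. (1993). If some client reports failure, the output is arbitrary.

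**Theorem 1.** *Under Assumptions 1 and 2, the following hold uniformly in the designs and the parameter.*

*(i) If $K\le m^C$ for a constant $C$, then $\tilde\beta-\beta=O_p(n^{-1/2}+m^{-2})$.*

*(ii) If $K\to\infty$ and $K=o(n^{3/4})$, then*
$$(n\bar F)^{1/2}(\tilde\beta-\beta)\to_d N\Big(0,\frac{p+4}{2}I_p\Big).$$

One may replace $\bar F$ by $K^{-1}\sum_k\hat F_k$. Confidence intervals therefore use the ordinary standard errors multiplied by $\sqrt{(p+4)/2}$.

### 3.2 More than $n^{1/2}$ clients

Fix a contrast $\alpha\ne0$. The minimax variance relative to the pooled MLE is
$$V_M=\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup\ \mathrm E\min\Big\{L,\ \frac{n\{\alpha^{\mathsf T}(\check\beta-\beta)\}^2}{\alpha^{\mathsf T}\bar F^{-1}\alpha}\Big\}.$$
The infimum is over all rules, and the supremum is over the designs and parameters in Assumption 2.

**Theorem 2.** *Under Assumption 1, if $K/\sqrt n\to\infty$, then $\sup_MV_M\ge(p+4)/2$. If also $K=o(n^{3/4})$, then*
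$$\sup_MV_M=\frac{p+4}2 .$$

Even with one covariate, the best guaranteed efficiency thus falls from $1$ to $2/5$.

### 3.3 More than $n^{3/4}$ clients

**Theorem 3.** *Under Assumption 1, if $p\ge2$ and $K/n^{3/4}\to\infty$, then $V_M=\infty$ for all large $M$.*

**Theorem 4.** *Under Assumption 1, let $p\ge2$ and $K\le m^C$. For all large $M$ and every $\theta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup\ \mathrm P\big(|\alpha^{\mathsf T}(\check\beta-\beta)|\ge m^{-2-\theta}\big)\ge\tfrac12 .$$

The lower bounds carry over to a diverging number of covariates.

**Corollary 1.** *Let Assumption 1 hold, $p\to\infty$, $p^2=o(m)$ and $\alpha=e_1$. Define $V_M$ over all designs and parameters such that, for each client, the eigenvalues of $m^{-1}\sum_iz_{ki}z_{ki}^{\mathsf T}$ lie in $[1/M,M]$ and*
$$\|z_{ki}\|^2\le Mp,\qquad |z_{ki}^{\mathsf T}\beta|\le M,\qquad \sup_{\|v\|=1}\sum_i|v^{\mathsf T}z_{ki}|^4\le Mm.$$
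*If $K/\sqrt n\to\infty$, then $\sup_MV_M=\infty$. If $K/n^{3/4}\to\infty$, then $V_M=\infty$ for all large $M$.*

## 4 Concluding remarks

Beyond $\sqrt n$ clients, the loss of efficiency is a property of the reports. The loss of $\sqrt n$-consistency is a property of the AEE formula up to $n^{3/4}$ clients, and of the reports after that.

The results are asymptotic, and no numerical study is included. We have not treated non-canonical links, or the case $p=1$ beyond $n^{3/4}$ clients. Our least favorable designs have no constant column, so requiring an intercept could change the bounds. For diverging $p$, we have not determined how the thresholds depend on $p$.

## Appendix

### A. Expansion of one report and proof of Theorem 1

Consider one client and drop the index $k$. Put $\epsilon=m^{-1/2}$, $\eta_i=z_i^{\mathsf T}\beta$, and
$$u=\epsilon^{-1}(\hat\beta-\beta),\qquad s=\epsilon\sum_iz_i\{y_i-b'(\eta_i)\}.$$
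The cumulant generating function of $s$ is $\epsilon^{-2}A(\epsilon t)$, where $A$ is analytic near zero, $A(0)=0$, $\nabla A(0)=0$, and
$$T_j:=\nabla^jA(0)=m^{-1}\sum_ib^{(j)}(\eta_i)z_i^{\otimes j}\quad(j\ge2).$$
Write $F=T_2$ and $\Sigma=F^{-1}$. The Legendre transform of $\epsilon^{-2}A(\epsilon\,\cdot)$ is
$$\Lambda(s)=\tfrac12s^{\mathsf T}\Sigma s+\sum_{j\ge3}\epsilon^{j-2}B_j[s^j]/j!.$$
The map $(T_2,\dots,T_j)\mapsto(F,B_3,\dots,B_j)$ is a diffeomorphism, and $B_3$ is linear in $T_3$.

Let $r_m=(\log m)^{2/3}$ and $\mathcal G=\{\|s\|\le r_m\}$. By Chernoff's bound, $\mathrm P(\mathcal G^c)$ is *negligible*, meaning $O(\epsilon^L)$ for every $L$. For large $m$, the MLE exists on $\mathcal G$, with $u=\nabla\Lambda(s)$ and $\hat F^{-1}=\nabla^2\Lambda(s)$.

Let $e_L$ be the Edgeworth density of $s$ through order $\epsilon^L$. Its Fourier transform differs from $\mathrm Ee^{it^{\mathsf T}s}$ by at most $\epsilon^{L+1}$ times a polynomial in $\|t\|$. This follows from Taylor's theorem when $\epsilon\|t\|^3\le1$, and from boundedness otherwise. Fourier inversion gives, for some $L'$ and all smooth $H$ supported in $\{\|s\|\le2r_m\}$,
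$$\Big|\mathrm EH(s)-\int He_L\Big|\le\epsilon^{L+1}m^{o(1)}\|H\|_{C^{L'}}.\tag{1}$$

We use the classical saddlepoint form of the Edgeworth series (McCullagh, 1987, Chapter 6):
$$(2\pi)^{-p/2}|\nabla^2\Lambda(s)|^{1/2}e^{-\Lambda(s)}\{1+C(s)\}.\tag{2}$$
The two formal series agree as polynomial identities in the cumulants, so no density is needed. Each term of $C$ is a complete contraction, by $(\nabla^2\Lambda)^{-1}$, of derivatives of $\Lambda$ of order at least three. Its first term is $(3\rho_4-3\rho_{13}^2-2\rho_{23}^2)/24$ in the invariant cumulants at the saddlepoint. In coordinates where $\nabla^2\Lambda(s)=I_p$, the third and fourth cumulants are $-\Lambda_{abc}$ and $-\Lambda_{abcd}+\Lambda_{abe}\Lambda_{cde}[3]$, where $[3]$ sums the three pairings. Hence
$$C=-\tfrac18\Lambda_{aabb}+\tfrac16\Lambda_{abc}\Lambda_{abc}+O(\epsilon^4).\tag{3}$$

**Lemma 1.** *For every $L$ there is $L'$ such that, uniformly under Assumption 2,*
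$$\mathrm E\,\psi(u,\hat F)1_{\mathcal G}=\sum_{j\le L}\epsilon^j\mathcal L_j\psi+O(\epsilon^{L+1})\|\psi\|_{C^{L'}}.$$
*For a fixed polynomial $\psi$ the remainder is $O(\epsilon^{L+1})$. The $\mathcal L_j$ are obtained by integrating against (2) and expanding in $\epsilon$. If $\psi$ has parity in $u$ opposite to that of $j$, then $\mathcal L_j\psi=0$. With $U\sim\phi_F$, we have $\mathcal L_0\psi=\mathrm E\psi(U,F)$ and*
$$\mathcal L_1\psi=\mathrm E\Big[\psi\big\{\tfrac12\operatorname{tr}(\Sigma T_3[U])-\tfrac13T_3[U^3]\big\}+T_3[U]\cdot\partial_F\psi\Big].\tag{4}$$

*Proof.* Insert a smooth cutoff, apply (1) with $L+1$, and use Taylor's theorem. The parity statement follows from the substitution $(\epsilon,s)\mapsto(-\epsilon,-s)$. Changing variables from $s$ to $u$ turns (2) into $(2\pi)^{-p/2}|\hat F|^{1/2}\exp\{-\frac12u^{\mathsf T}Fu-\frac\epsilon3T_3[u^3]\}$, with $\hat F=F+\epsilon T_3[u]$, up to order $\epsilon^2$. This gives (4). ∎

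**Proof of Theorem 1.** Let $q=u^{\mathsf T}Fu$ and $\psi_*(u,F)=\frac12(p+4-q)Fu$. We claim that
$$\mathcal L_1\psi_*=0,\qquad \mathcal L_0(\partial_u\psi_*)=F,\qquad \mathcal L_0(\psi_*\psi_*^{\mathsf T})=\tfrac{p+4}2F.\tag{5}$$
By a linear change of coordinates take $F=I_p$, and let $t_a=\sum_b(T_3)_{abb}$. Then (4) gives
$$\mathcal L_1(Fu)=(\tfrac12-1+1)t=\tfrac12t,$$
$$\mathcal L_1(qFu)=\big\{\tfrac{p+2}2-(p+4)+(p+2)+3\big\}t=\tfrac{p+4}2t.$$
This proves the first identity. The others follow from $\mathrm E\,qUU^{\mathsf T}=(p+2)I_p$ and $\mathrm E\,q^2UU^{\mathsf T}=(p+2)(p+4)I_p$.

As $K\le m^C$, all the events $\mathcal G_k$ hold with probability tending to one. Let $\mathbb A$ denote the average over clients. By Lemma 1 and Chebyshev's inequality:

- $\mathbb A\psi=O_p(K^{-1/2}+\epsilon)$ for polynomials $\psi$ odd in $u$;
- $\mathbb A\psi=O_p(K^{-1/2}+\epsilon^2)$ for polynomials even in $u$ with $\mathcal L_0\psi=0$.

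In particular, $\Delta=\epsilon^{-1}(\bar\beta^F-\beta)=O_p(K^{-1/2}+\epsilon)$. Since $\mathbb A\hat F(u-\Delta)=0$,
$$\begin{aligned}(\mathbb A\hat F)\,\epsilon^{-1}(\tilde\beta-\beta)&=(\mathbb A\hat F)\Delta+\mathbb A\psi_*(u-\Delta,\hat F)\\
&=\mathbb A\psi_*-\mathbb A(\partial_u\psi_*-\hat F)\Delta+\tfrac12(\mathbb A\partial_u^2\psi_*)[\Delta^2]+O_p(\|\Delta\|^3)\\
&=\mathbb A\psi_*+O_p(\epsilon^3+\epsilon K^{-1/2}+K^{-1}).\end{aligned}$$
By (5) and parity, $\psi_*(u_k,\hat F_k)1_{\mathcal G_k}$ has mean $O(\epsilon^3)$, covariance $\frac{p+4}2F_k(\beta)+o(1)$, and bounded fourth moment. Also $\mathbb A\hat F=\bar F+o_p(1)$. This proves (i). The condition $K=o(n^{3/4})$ means $\epsilon^3=o(K^{-1/2})$, so Lyapunov's theorem gives (ii). ∎

### B. Random designs

Fix $\beta_0\in\mathcal B\setminus\{0\}$ and $J\ge3$. For points $\zeta=(\zeta_1,\dots,\zeta_N)$ in the open unit ball, consider the design that repeats each point $m/N$ times. We may assume that $N$ divides $m$, since leftover rows can be set to zero.

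The report is a function $R(\zeta,\bar y)$ of $\zeta$ and the $N$ group means. When $T_2\succ0$, it is smooth near $\bar y=\mu(\zeta):=(b'(\zeta_i^{\mathsf T}\beta_0))_i$. Call $\zeta$ *regular* if $T_2\succ0$ and both of the following are surjective:

- the differential of $\zeta\mapsto(T_2,\dots,T_{J+2})$;
- the partial derivative $\partial_\zeta R$ at $(\zeta,\mu(\zeta))$.

Let $\mathcal U$ be the open set of regular designs.

**Lemma 2.** *There are $N$ and $c_0>0$ such that $T_2(\mathcal U)$ contains $\mathcal F=\{0\prec F\prec c_0I_p\}$.*

*Proof.* At $\bar y=\mu(\zeta)$, with $\bar y$ held fixed,
$$F\,d\hat\beta=-N^{-1}\sum_ib''(\eta_i)\zeta_i\,d\eta_i,\qquad d\hat F-T_3[d\hat\beta]=dT_2 .$$
Up to an invertible map, both differentials are therefore sums of contributions from single points. We show that no nonzero covector annihilates the contribution of every point $z$. Use linear coordinates in which $z^{\mathsf T}\beta_0=z_1$.

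For the first differential, such a covector gives $\sum_{j=2}^{J+2}b^{(j)}(z_1)P_j(z)=0$, with $P_j$ homogeneous of degree $j$. Put $z=te$, where the first coordinate of $e$ is $1$. The coefficient of $t^r$ gives
$$b^{(r)}(0)\sum_jP_j(e)\,r(r-1)\cdots(r-j+1)=0.$$
Since $b^{(r)}(0)\ne0$ for infinitely many $r$, every $P_j$ vanishes.

For the second, we get $b''(z_1)(c^{\mathsf T}z)\,dz_1+d\{b''(z_1)z^{\mathsf T}Yz\}=0$, with $Y$ symmetric. The components $dz_j$, $j\ge2$, force $Y=Y_{11}e_1e_1^{\mathsf T}$. Then $c=c_1e_1$ and $(c_1+2Y_{11})b''+Y_{11}z_1b'''=0$. Setting $z_1=0$, and then using $b'''\not\equiv0$, gives $c=0$ and $Y=0$.

By analyticity the same holds with $z$ restricted to any ball. Thus a fixed number $N-p$ of points, arbitrarily near zero, make both differentials surjective. Let $c_0=N^{-1}\min_{\|z\|\le1}b''(z^{\mathsf T}\beta_0)$. Given $F\in\mathcal F$, choose these points so that their contribution $F'$ to $T_2$ satisfies $F'\prec F$. Write $F-F'=\sum_{i\le p}f_if_i^{\mathsf T}$. By the intermediate value theorem, each $f_if_i^{\mathsf T}$ is the contribution of a point of the unit ball parallel to $f_i$. ∎

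**Lemma 3.** *For $\nu\in C_c^\infty(\mathcal U)$, let $P^\nu=\int\mathrm{Law}_\zeta(u,\hat F)\,\nu(\zeta)d\zeta$. For every $L$,*
$$\Big\|P^\nu-\sum_{j\le L}\epsilon^jf_j^\nu\Big\|_{TV}=O(\epsilon^{L+1}),\qquad\text{where }\int\psi f_j^\nu=\int\mathcal L_j\psi\;\nu\,d\zeta .$$
*Each $f_j^\nu/\phi_F$ is a polynomial in $u$, with smooth coefficients supported in $T_2(\operatorname{supp}\nu)$. The expansion is uniform for $\beta$ near $\beta_0$, and its terms are smooth in $\beta$.*

*Proof.* The form of $f_j^\nu$ follows by integrating over the fibers of the submersion $T_2$ and then integrating by parts. As $L$ is arbitrary, it suffices to obtain an error $O(\epsilon^L)$ for smooth $\psi$ with $|\psi|\le1$.

Replace $\zeta$ by $\zeta+\epsilon w$ in the integral defining $P^\nu$, and average over a smooth compactly supported density $\omega_0(w)$. Put $\xi=\epsilon^{-1}\{\bar y-\mu(\zeta)\}$, and let $\chi$ be a smooth cutoff. Up to a negligible error, $P^\nu\psi=\int\mathrm E_\zeta H_\zeta(\xi)\,d\zeta$, where
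$$H_\zeta(\xi)=\chi(\xi/r_m)\int\omega_0(w)\,\nu(\zeta+\epsilon w)\,W\,\psi\,dw.$$
Here $\psi$ is evaluated at the rescaled report $R(\zeta+\epsilon w,\mu(\zeta)+\epsilon\xi)$, and $W$ is the likelihood ratio of $\zeta+\epsilon w$ to $\zeta$. The logarithm of $W$ is $N^{-1}\sum_i\xi_i\beta_0^{\mathsf T}w_i$ plus a bounded function with bounded derivatives. So every derivative of $W$ is at most $m^{o(1)}$ on the support.

Because $\partial_\zeta R$ is surjective, a $\xi$-derivative of $\psi$ equals a derivative in $w$ along a vector field with bounded derivatives. Repeated integration by parts in $w$ gives $\|H_\zeta\|_{C^{L'}}\le m^{o(1)}$. By (1), applied to $\xi$, we may replace the law of $\xi$ by its Edgeworth density. Call the resulting signed measure $\tilde P$.

Now $\tilde P$ is the image of a smooth density in $(\zeta,w,\xi)$ under the map to $(u,\hat F)$. The derivatives of this density and of this map, and the volume of the support, are all at most $m^{o(1)}$. Moreover,
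$$\partial_\xi u=N^{-1}\Sigma(\zeta_1,\dots,\zeta_N)+o(1),\qquad \partial_\zeta\hat F=\partial_\zeta T_2+o(1),\qquad \partial_\xi\hat F=O(\epsilon).$$
So the differential has a smooth right inverse whose derivatives are at most $m^{o(1)}$. Integration by parts gives $|\tilde P(\partial^a\psi)|\le m^{o(1)}\|\psi\|_\infty$ for every multi-index $a$.

Let $\psi_t$ be the convolution of $\psi$, at scale $t$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,D-1$ vanish. Then $\tilde P$ and each $f_j^\nu$ integrate $\psi-\psi_t$ to at most $t^Dm^{o(1)}$. Lemma 1 applies to $\psi_t$ with error $O(\epsilon^{L+1}t^{-L'})$. Take $t=\epsilon^{1/L'}$ and $D$ large. ∎

Give each entry of $B_j$ the weight $j-2$. Then $\mathcal L_j=\sum_{|\gamma|=j}B^\gamma\mathcal L_\gamma$, where $B^\gamma$ runs over monomials of weight $|\gamma|=j$, and $\mathcal L_\gamma\psi$ is a function of $F$ alone.

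Near a regular design, use coordinates $(F,B,\varsigma)$ with $B=(B_3,\dots,B_{J+2})$. Take a smooth probability density $\omega(B,\varsigma)$ with small support. Choose polynomials $p_\gamma(B)$ with $\int p_\gamma B^{\gamma'}\omega=1\{\gamma=\gamma'\}$ for all weights up to $J$. For smooth $a(F)$ supported in the chart, the signed measure $\nu_{a,\gamma}=a\,p_\gamma\,\omega$ satisfies
$$\int\mathcal L_j\psi\,d\nu_{a,\gamma}=1\{j=|\gamma|\}\int a\,\mathcal L_\gamma\psi\,dF\qquad(j\le J).\tag{6}$$
It has total mass zero when $|\gamma|\ge1$. A partition of unity extends the construction to all $a\in C_c^\infty(\mathcal F)$. In the same way, $a\omega$ lifts any $a\ge0$ to a nonnegative measure on $\mathcal U$.

Let $\pi\in C_c^\infty(\mathcal F)$ be a probability density with mean $F_\pi$, and put $f_0=\pi(F)\phi_F(u)$. Let $\mathcal N_r$ be the space of functions $\Gamma$ such that
$$\int\psi\,\Gamma f_0=\sum_{1\le|\gamma|\le r}\int a_\gamma\,\mathcal L_\gamma\psi\,dF$$
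for all test functions $\psi$, with some $a_\gamma\in C_c^\infty(\{\pi>0\})$. For $h\ne0$ write $\ell=h^{\mathsf T}Fu$.

**Lemma 4.** *Let $r\in\{1,3\}$, let $K/m^r\to\infty$, and let $F_\pi h$ be parallel to $\alpha$. For all $M\ge M(\pi)$ and all $\Gamma\in\mathcal N_r$,*
$$V_M\ge h^{\mathsf T}F_\pi h/\mathcal I,\qquad \mathcal I=\int(\ell-\Gamma)^2f_0 .$$

*Proof.* Put $\nu_m=\sum_\gamma\epsilon^{-|\gamma|}\nu_{a_\gamma,\gamma}$. Choose a small nonnegative smooth density that is positive on the supports of the $\nu_{a_\gamma,\gamma}$ and has $F$-marginal at most $\pi$. Add a lift of the remaining marginal. This gives a probability density $\Pi\in C_c^\infty(\mathcal U)$ with marginal $\pi$, and $\rho_m=\nu_m/\Pi=O(\epsilon^{-r})$.

For $t\in\mathbb R$ let $\delta=t/\sqrt K$. Take $\beta=\beta_0+\epsilon\delta h$, and draw the clients' designs independently from $(1-\delta\rho_m)\Pi$. This is eventually a probability density, because $\delta\epsilon^{-r}\to0$. All these designs satisfy Assumption 2 with a constant $M(\pi)$ that does not depend on $\Gamma$.

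Relative to $t=0$, the likelihood ratio of one client's design and data is
$$(1-\delta\rho_m)\exp\{\delta h^{\mathsf T}s-\epsilon^{-2}A(\epsilon\delta h)\}=1+\delta(h^{\mathsf T}s-\rho_m)+o_{L^2}(\delta).$$
That of its report is therefore $1+\delta Z_m+o_{L^2}(\delta)$, where $Z_m=\mathrm E(h^{\mathsf T}s-\rho_m\mid\text{report})$ has mean zero.

Let $\mathcal H=\{\|u\|\le\log m\}$, whose complement has negligible probability. On $\mathcal H$ we have $s=\hat Fu+O(\epsilon\log^2m)$. By Lemma 3 and (6), the expansions of $P^{\nu_m}$ and $P^\Pi$ begin with $\Gamma f_0$ and $f_0$. Their formal quotient is $\Gamma+\epsilon\Gamma_1+\cdots$, where each term is a polynomial in $u$ with coefficients in $C_c^\infty(\{\pi>0\})$. Truncate it after $\epsilon^4$, multiply by $1_{\mathcal H}$, and call the result $\bar\Gamma_m$. Then
$$\mathrm E\,|\mathrm E(\rho_m\mid\text{report})-\bar\Gamma_m|=\|P^{\nu_m}-\bar\Gamma_mP^\Pi\|_{TV}\le\epsilon^5m^{o(1)}.$$
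The variable inside is $O(\epsilon^{-3})$, so it also tends to zero in $L^2$.

Thus $Z_m=(\ell-\Gamma)1_{\mathcal H}+o_{L^2}(1)$. By Lemma 3, the leading term has bounded fourth moment, and its second moment tends to $\mathcal I$. Expanding the logarithm shows that the experiment of $K$ reports is locally asymptotically normal in $t$, with information $\mathcal I$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk of any estimator of $t$, under a bounded symmetric monotone loss, from below by the risk of an $N(0,1/\mathcal I)$ error. Apply it to
$$\hat t=\sqrt n\,h^{\mathsf T}F_\pi(\check\beta-\beta_0)/h^{\mathsf T}F_\pi h.$$
Since $\bar F\to F_\pi$ in probability, the loss defining $V_M$ is asymptotically $\min\{L,(\hat t-t)^2h^{\mathsf T}F_\pi h\}$. An average over random designs is at most the supremum over fixed ones. Let $L\to\infty$. ∎

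### C. Proof of Theorem 2

The upper bound is Theorem 1(ii). For the lower bound we apply Lemma 4 with $r=1$. Define a symmetric tensor, depending on $F$, by
$$T[u]=\ell F+Fhu^{\mathsf T}F+Fuh^{\mathsf T}F.$$
Then $T[u^3]=3\ell q$ and $\operatorname{tr}(\Sigma T[u])=(p+2)\ell$. For fixed $u$, regard $T[u]$ as a vector field on the symmetric matrices, and denote derivatives along it by a dot. Its divergence is
$$\big\{\tfrac{p(p+1)}2+1+2(p+1)\big\}\ell=\tfrac12(p+2)(p+3)\ell.$$
Hence $|F|^{-(p+3)/2}T[u]$ is divergence free. Also $\dot\phi_F/\phi_F=\frac12(p+2)\ell-\frac32\ell q$.

Let $\pi_1=\chi^2|F|^{-(p+3)/2}$, with $\chi$ smooth and compactly supported. Put $T_3=T$ in (4) and integrate by parts. This gives $\int\pi_1\mathcal L_1\psi\,dF=\int\psi f_*$, where
$$f_*=\phi_F|F|^{-(p+3)/2}\big(\tfrac12\ell q\chi^2-2\chi\dot\chi\big).$$
Consequently,
$$\int_{\pi_1>0}\frac{(\ell\pi_1\phi_F-\frac2{p+4}f_*)^2}{\pi_1\phi_F}\le\int\mathrm E\Big[\chi\ell\Big(1-\frac q{p+4}\Big)+\frac{4\dot\chi}{p+4}\Big]^2\frac{dF}{|F|^{(p+3)/2}}.\tag{7}$$
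By (5), $\mathrm E\,\ell^2\{1-q/(p+4)\}^2=\frac2{p+4}h^{\mathsf T}Fh$. It remains to make the term $\dot\chi$ negligible.

Take $h=e_1$ and use the coordinates
$$F=e^{3t}\binom1x\binom1x^{\mathsf T}+e^t\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad x\in\mathbb R^{p-1},\quad S\succ0.$$
Writing $u=(u_1,u')$, direct differentiation gives $\dot t=\ell$, $\dot x=e^tSu'$ and $\dot S=0$. Hence $\mathrm E\dot t^2=e^{3t}=h^{\mathsf T}Fh$ and $\mathrm E\|\dot x\|^2=e^t\operatorname{tr}S$. Moreover,
$$h^{\mathsf T}Fh\,|F|^{-(p+3)/2}dF=3|S|^{-(p+3)/2}\,dt\,dx\,dS.$$
Choose $\chi=\chi_0(t/D,x/D,S)$, where $\chi_0\ne0$ is fixed and compactly supported in $\{t>0,\ S\succ0\}$. On the support, $\mathrm E\dot\chi^2=O(D^{-2})\,h^{\mathsf T}Fh$. By Minkowski's inequality, (7) is at most
$$\Big\{\frac2{p+4}+O(D^{-1})\Big\}\int h^{\mathsf T}Fh\,\pi_1\,dF.$$

Add to $\pi_1$ an arbitrarily small smooth compactly supported density that is positive on $\operatorname{supp}\pi_1$, and call the sum $\pi$. Rescale $\pi$ and $f_*$ together so that $\int\pi=1$. Then $\Gamma=\frac2{p+4}f_*/f_0$ belongs to $\mathcal N_1$. Since $(x,y)\mapsto x^2/y$ is subadditive, $\mathcal I/h^{\mathsf T}F_\pi h$ exceeds $2/(p+4)$ by an arbitrarily small amount at most.

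This ratio is unchanged by rotations and scalings of the coordinates. We may therefore place the support of $\pi$ in $\mathcal F$ and make $F_\pi h$ parallel to $\alpha$. Lemma 4 completes the proof. ∎

### D. Proof of Theorem 3

The idea is that an estimating function which is unbiased through order $\epsilon^3$ for all designs has no sensitivity to $\beta$. For a test function $\psi$, define
$$\Psi(x,\Sigma)=|\Sigma|^{1/2}\,\mathrm E\psi(x+U,F),\qquad U\sim N(0,\Sigma),\quad F=\Sigma^{-1}.$$
Let $\Psi_d$ be its homogeneous Taylor term of degree $d$ in $x$.

Write $X\equiv_rY$ if $X-Y$ is a finite sum of linear differential operators applied to the functions $\mathcal L_\gamma\psi$ with $|\gamma|\le r$. The operators act in $\Sigma$, have smooth coefficients, and do not depend on $\psi$. Such relations may be differentiated and multiplied by smooth functions.

**Lemma 5.** *Let $p\ge2$.*

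*(i) $\Psi_1\equiv_30$, and only weights $1$ and $3$ are needed.*

*(ii) $\Psi_d\equiv_r0$ whenever $r\ge\max\{4,(d+4)/3\}$.*

*(iii) $\mathcal L_\gamma\psi$ is a linear differential expression in $\Psi_0,\dots,\Psi_{3|\gamma|}$.*

*Proof.* Let $\langle v,w\rangle=v^{\mathsf T}Fw$ and $D_v=v\cdot\nabla_x$. Let $\partial_{vw}$ be the derivative in $\Sigma$ along $(vw^{\mathsf T}+wv^{\mathsf T})/2$. Abbreviate
$$\kappa=\langle v,v\rangle,\quad\tau=\langle v,w\rangle,\quad\lambda=\langle w,w\rangle,\qquad X=\partial_{vv},\quad Y=\partial_{vw},\quad Z=\partial_{ww}.$$

*Step 1: a generating function.* In the integral of $\psi$ against (2), formally put $\Lambda=\frac12s^{\mathsf T}\Sigma s+\sum_it_ie^{v_i^{\mathsf T}s}$ and take the coefficient of $\prod_it_i$. Its part of degree $j_i\ge3$ in each $v_i$ is a linear combination of the $\mathcal L_\gamma\psi$ of weight $\sum_i(j_i-2)$. By polarization, these parts span all the $\mathcal L_\gamma\psi$.

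Apart from $1+C$, the integrand is $\tilde\psi(\nabla\Lambda,\nabla^2\Lambda)e^{-\Lambda}$, with $\tilde\psi=|\Sigma|^{1/2}\psi$. Each $t_i$ thus contributes the factor $e^{v_i^{\mathsf T}s}(D_{v_i}+\partial_{v_iv_i}-1)$. Gaussian tilting shifts $x$ by $v_i$. By the heat equation, moving $\partial_{vv}$ outside the expectation replaces it by $\partial_{vv}-D_v^2/2$. The coefficient is therefore $|\Sigma|^{-1/2}$ times
$$e^{\langle\sum v_i,\sum v_i\rangle/2}\sum_SC_S\prod_{i\in S}e^{D_{v_i}}\prod_{i\notin S}\mathcal E(v_i)\,\Psi\Big|_{x=0},\tag{8}$$
where $S$ runs over the subsets of the indices and
$$\mathcal E(v)=e^{D_v}\big(X-1+D_v-\tfrac12D_v^2\big).$$
Here $C_\emptyset=1$, and the other $C_S$ are series in the inner products with no constant term. By (3), up to terms of total degree at least $6$ and $8$ respectively,
$$C_{\{v\}}=-\tfrac18\kappa^2,\qquad C_{\{v,w\}}=\tfrac14(\kappa+\lambda)\tau^2+\tfrac13\tau^3.$$
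The homogeneous parts of $\mathcal E(v)$ are $\mathcal E_0=-1$, $\mathcal E_1=0$, and
$$\mathcal E_j=X\frac{D_v^{j-2}}{(j-2)!}-\binom{j-1}2\frac{D_v^j}{j!}\qquad(j\ge2).$$
Since $j\le3(j-2)$ for $j\ge3$, (iii) follows.

*Step 2: three relations.* Write $\Psi_1(v)=g^{\mathsf T}v=g_v$, and let $\equiv$ mean $\equiv_3$. Degrees $3$ and $5$ of (8) give
$$\Psi_3(v)\equiv Xg_v,\qquad 48\Psi_5(v)\equiv8X^2g_v-\kappa^2g_v.\tag{9}$$
Let $\Psi_{ij}$ be the coefficient of $x_1^ix_2^j$ in $\Psi(x_1v+x_2w)$. In bidegree $(3,4)$ of (8), the terms other than $\mathcal E_3(v)\mathcal E_4(w)$ and those from $C_{\{v,w\}}$ are multiples or derivatives of $\mathcal E_3\Psi|_{x=0}$. Hence
$$3\Psi_{34}-Z\Psi_{32}-3X\Psi_{14}+XZ\Psi_{12}+\tfrac14\lambda\tau^2g_v+\tfrac13\tau^3g_w\equiv0.\tag{10}$$
Polarizing (9) gives
$$\begin{aligned}\Psi_{12}&\equiv Zg_v+2Yg_w,\\
48\Psi_{32}&\equiv8\{(2XZ+4Y^2)g_v+4XYg_w\}-(2\kappa\lambda+4\tau^2)g_v-4\kappa\tau g_w,\\
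48\Psi_{14}&\equiv8\{Z^2g_v+4YZg_w\}-\lambda^2g_v-4\tau\lambda g_w.\end{aligned}$$
Substitute these in (10), using $Z\kappa=X\lambda=-\tau^2$, $Z\tau=-\tau\lambda$, $Z\lambda=-\lambda^2$ and $X\tau=-\kappa\tau$. We get $144\Psi_{34}+\mathsf R(v,w)\equiv0$, where, with derivatives now acting on $g$ only,
$$\begin{aligned}\mathsf R(v,w)={}&(8XZ^2-32Y^2Z)g_v-32XYZg_w\\
&+\{(2\kappa\lambda+4\tau^2)(Z-\lambda)+3\lambda^2X\}g_v+4\tau(\kappa Z+3\lambda X-4\kappa\lambda)g_w.\end{aligned}$$
On the diagonal this reads $144\cdot35\,\Psi_7(w)+\mathsf R(w,w)\equiv0$, with
$$\mathsf R(w,w)=(-56Z^3+25\lambda^2Z-22\lambda^3)g_w.$$

*Step 3: eliminating $\Psi_7$.* These identities are polynomial in $v$ and $w$, so at each $\Sigma$ we may take $w=v+te$, with $v,e$ orthonormal for $\langle\cdot,\cdot\rangle$. Then $[t^j]\Psi_{34}=\binom{7-j}3[t^j]\Psi_7(w)$. It follows that
$$7[t]\mathsf R(v,w)\equiv4[t]\mathsf R(w,w),\qquad 7[t^2]\mathsf R(v,w)\equiv2[t^2]\mathsf R(w,w).$$
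Here $\kappa=\tau=1$, $\lambda=1+t^2$, $Y=X+t\partial_{ve}$ and $Z=X+2t\partial_{ve}+t^2\partial_{ee}$. The third derivatives cancel. Indeed, on both sides of the two relations they equal, respectively,
$$-224(6X^2\partial_{ve}g_v+X^3g_e),\qquad -336(4X\partial_{ve}^2g_v+X^2\partial_{ee}g_v+2X^2\partial_{ve}g_e).$$
What remains is
$$7(20\partial_{ve}g_v+16Xg_e-16g_e)\equiv4(50\partial_{ve}g_v+25Xg_e-22g_e),$$
$$7(20Xg_v+10\partial_{ee}g_v+8\partial_{ve}g_e-24g_v)\equiv2(50Xg_v+25\partial_{ee}g_v+50\partial_{ve}g_e-66g_v).$$
Define the trilinear form
$$\Theta(v,v';w)=\partial_{vv'}g_w-\tfrac34\langle v,v'\rangle g_w+\tfrac14\langle v,w\rangle g_{v'}+\tfrac14\langle v',w\rangle g_v.$$
The two relations become
$$\Theta(v,v;e)\equiv5\Theta(v,e;v),\qquad 10\Theta(v,v;v)+5\Theta(e,e;v)\equiv11\Theta(v,e;e).\tag{11}$$

Suppose that a trilinear form, symmetric in its first two arguments, satisfies (11) with equality for all orthonormal pairs. Rotate $(v,e)$ in its plane, and let $c=\Theta(v,v;v)$, as a function of the angle. Then $\Theta(e,e;v)=5\Theta(v,e;e)$ and $10c+14\Theta(v,e;e)=0$. Thus
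$$c''=2\Theta(e,e;v)+4\Theta(v,e;e)-3c=-13c.$$
But $c$ has only the frequencies $1$ and $3$. So $c=0$, then $\Theta(e,e;v)=0$, and the form vanishes. The linear system (11) therefore has a left inverse, which is constant in the frame $\Sigma^{1/2}$. Hence $\Theta\equiv0$.

*Step 4: integrability.* Put $\tilde g=|\Sigma|^{-3/4}g$. The relation $\Theta\equiv0$ says that $\partial_H\tilde g\equiv-\frac12FH\tilde g$ for every symmetric direction $H$. Since $\partial_{H'}F=-FH'F$,
$$0=(\partial_{H'}\partial_H-\partial_H\partial_{H'})\tilde g\equiv\tfrac14(FH'FH-FHFH')\tilde g.$$
After conjugation by $F^{1/2}$, these commutators span the antisymmetric matrices. For $p\ge2$ they have no common null vector. So $g\equiv0$, which proves (i).

*Step 5: the other degrees.* Clearly $\Psi_0\equiv_00$. Degrees $4$, $(3,3)$ and $6$ of (8), with all vectors equal to $v$, give
$$X\Psi_2\equiv_43\Psi_4,\qquad 2X^2\Psi_2-8X\Psi_4+20\Psi_6\equiv_40,\qquad X\Psi_4-10\Psi_6\equiv_4\tfrac18\kappa^2\Psi_2.$$
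The first two imply $X\Psi_4\equiv_410\Psi_6$, so $\Psi_2\equiv_40$.

For $d\ge3$, write $d=\sum_ij_i$ with $j_i\in\{3,4,5\}$ and at most one $j_i>3$. The weight is at most $(d+4)/3$. With all vectors equal, the corresponding part of (8) is a nonzero constant times $\Psi_d(v)$, plus a differential expression in $\Psi_0,\dots,\Psi_{d-1}$. Induction proves (ii). ∎

**Proof of Theorem 3.** Fix any $\pi$, and take $h=F_\pi^{-1}\alpha$. Gaussian integration by parts gives $\Psi_1(h)=|\Sigma|^{1/2}\mathrm E(\psi\ell)$. For $a\in C_c^\infty(\{\pi>0\})$, multiply the relation in Lemma 5(i) by $a\pi|F|^{1/2}$ and integrate by parts. This shows that $a\ell\in\mathcal N_3$. Letting $a\uparrow1$ makes $\mathcal I\to0$. The condition $K/n^{3/4}\to\infty$ means $K/m^3\to\infty$, so Lemma 4 gives $V_M=\infty$. ∎

### E. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Take $J\ge\max\{3,2C\}$ and work in one chart $(F,B,\varsigma)$. Let $\Pi=\pi(F)\omega(B,\varsigma)$, where $\pi$ is proportional to $\chi^D$ for a smooth bump $\chi\ge0$. The integer $D$ is chosen below. Let $\alpha^{\mathsf T}h=1$, $\delta=\epsilon^{3+\theta}$ and $\beta_1=\beta_0+\epsilon\delta h$.

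Let $P_1$ be the law of $(\epsilon^{-1}(\hat\beta-\beta_0),\hat F)$ under $\beta_1$ and $\Pi$. Apply Lemma 3 at $\beta_1$, and expand both the shift $\delta h$ and the dependence on $\beta_1$ by Taylor's theorem. For smooth $|\psi|\le1$,
$$P_1\psi=P^\Pi\psi+\sum_{l\ge1,\ i\ge0,\ 3l+i\le J}\delta^l\epsilon^i\int\pi\,\mathcal D_{li}\psi\,dF+O(\epsilon^{J+1}).$$
By Lemma 5(iii), $\mathcal D_{li}\psi$ is a differential expression in the $\Psi_d$ with $d\le l+3i$. Parts (i) and (ii) give $\mathcal D_{li}\psi\equiv_{3l+i}0$. Integrating by parts,
$$\int\pi\,\mathcal D_{li}\psi\,dF=\sum_{|\gamma|\le3l+i}\int a_{li\gamma}\,\mathcal L_\gamma\psi\,dF.$$
Each $a_{li\gamma}$ is a differential operator applied to $\pi$, of order at most some $D_0\ge1$ depending only on $J$. Set
$$\nu_m=\sum_{l,i,\gamma}\delta^l\epsilon^{i-|\gamma|}\,\nu_{a_{li\gamma},\gamma}.$$
Every scalar coefficient here is at most $\epsilon^\theta$. By Lemma 3 and (6),
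$$\|P_1-P^{\Pi+\nu_m}\|_{TV}=O(\epsilon^{J+1}).$$

Moreover, $|\nu_m|=O(\epsilon^\theta)\chi^{D-D_0}\omega$. So $\Pi+\nu_m$ is negative only where $\chi^{D_0}=O(\epsilon^\theta)$, and its negative part has mass $O(\epsilon^{\theta D/D_0})$. This is $O(\epsilon^{J+1})$ for large $D$. Its normalized positive part $\Pi'$ therefore satisfies $\|P_1-P^{\Pi'}\|_{TV}=O(\epsilon^{J+1})$.

Since $K\epsilon^{J+1}\to0$, the laws of all $K$ reports under $(\beta_1,\Pi)$ and $(\beta_0,\Pi')$ are $o(1)$ apart in total variation. But $\alpha^{\mathsf T}(\beta_1-\beta_0)=m^{-2-\theta/2}$, which eventually exceeds $2m^{-2-\theta}$. For any rule, the two error probabilities thus sum to at least $1-o(1)$. ∎

**Proof of Corollary 1.** Fix $p_0\ge2$. Give half of each client's rows a design in the first $p_0$ coordinates. On the other half, repeat a fixed family of four-wise independent sign vectors in the remaining coordinates, and set those coefficients to zero. Such a family of size $O(p^2)$ exists (Alon et al., 1986). The stated conditions hold with a constant independent of $p$.

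The information matrices are block diagonal. The report from the second block is independent of the first and has a known law, so it only adds randomization. Theorems 2 and 3 therefore apply in dimension $p_0$. For the first claim let $p_0\to\infty$, and for the second take $p_0=2$. ∎

## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. *J. Mach. Learn. Res.* 24.

Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Huang, C. and Huo, X. (2019). A distributed one-step estimator. *Math. Program.* 174.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

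Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* 97.

Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. *Stat. Interface* 4.

Liu, Q. and Ihler, A. (2014). Distributed estimation, information loss and exponential families. arXiv:1410.2653.

McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Móri, T. F., Rohatgi, V. K. and Székely, G. J. (1993). On multivariate skewness and kurtosis. *Theory Probab. Appl.* 38.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

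van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.

Zhou, P., Yu, Z., Ma, J., Tian, M. and Fan, Y. (2020). Communication-efficient distributed estimator for generalized linear models with a diverging number of covariates. arXiv:2001.06194.
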